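# Counting instead of density estimation: A short consistency proof for membership privacy estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal membership advantage measures how well the best adversary can recognize training data from a query to a model. The main guarantee of the MACE framework (Xu et al., 2022, Theorems 5 and 6) is that two plug-in estimators of this quantity are consistent and concentrated. One uses counts and the other uses kernels. The existing proof for kernels rests on the universal $L_1$ consistency theorem for kernel density estimates. We give a short proof in which no density is estimated. First, the mean of each estimator is bounded from below by testing it against a fixed adversary. Second, the triangle inequality bounds the kernel estimator from above by the counting estimator. Third, the bias of the counting estimator is controlled by the number of query values that members take. For a fixed training set, this proves the theorem as stated, for every probability kernel and every bandwidth $h\to0$. After one rounding step, it also covers arbitrary query distributions when $Nh^d\to\infty$, a condition that cannot be removed in that generality.

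## 1 Introduction

A membership inference attack tries to decide whether a record was used to train a model. Yeom et al. (2018) scored such an attack by its membership advantage. Since the failure of one attack says little about the others, Xu et al. (2022) proposed to estimate the largest advantage available to any adversary who sees a given query. Their estimator is the $L_1$ distance between weighted histograms, or weighted kernel density estimates, of member and non-member query values.

Statistics of this type have a long history. Glick (1972; 1973) studied the consistency and optimistic bias of plug-in estimates of the best classification rate. Biau and Györfi (2005) used a partition-based $L_1$ statistic for two-sample testing without assuming densities. More recently, Goldfeld et al. (2019) bounded the total variation error of empirical measures under a fixed Gaussian smoothing, and Koskela and Mohammadi (2024) used histograms to audit differential privacy. For shrinking bandwidths, Xu et al. (2022) appeal to the $L_1$ consistency of kernel density estimates (Devroye, 1983; Devroye and Györfi, 1985). That theorem carries nearly all the difficulty of their proof.

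A small scenario suggests that less is needed. *An auditor marks each sampled member $+1$ and each sampled non-member $-1$. She cancels opposite marks that have the same query value and reports the fraction left. A second auditor spreads every mark into a bump of unit mass before cancelling. Can the second auditor report more than the first?* She cannot, because marks that cancelled before spreading still cancel afterwards. So the upper bound for kernels follows from the upper bound for counts. The lower bound only requires trying one adversary at a time.

This paper makes the following contributions:

- We prove Theorems 5 and 6 of Xu et al. (2022), with their constants, by reducing the kernel estimator to the counting estimator. Beyond elementary probability and integration, we use only the density of continuous functions in $L_1$.
- We cover both the fixed training set in their statement and the model with densities in their proof. In the latter case we do not need the densities.
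- We show that the latter case requires the condition $Nh^d\to\infty$, which the original proof uses implicitly.

Several ingredients are classical. The lower bound combines Glick's optimistic bias with the usual argument for lower semicontinuity of total variation. The $\sqrt{k/N}$ bound for a histogram with $k$ cells is folklore (see Canonne, 2020). Passing from a kernel to a grid finer than the bandwidth goes back to Devroye (1983). The concentration argument is that of Hoeffding (1963) and McDiarmid (1989), which Xu et al. (2022) also use, and we reproduce it for completeness. Our simplification is in the consistency proof, where comparing the two estimators directly makes convergence of the density estimates unnecessary.

## 2 Background

This section fixes the setting and describes what the existing proof requires.

### 2.1 Notation

- $S$ is a fixed training set of $n$ records, and $\mathcal D\setminus S$ is the hold-out distribution.
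- The query $Q_S$ takes values in $\mathcal Q$, which is a finite set or $\mathbb R^d$.
- $\mu$ and $\nu$ are the laws of $Q_S(z)$ for $z$ drawn from $S$ and from $\mathcal D\setminus S$, respectively. Thus $\mu$ is supported on at most $n$ points. Unless we say otherwise, our results allow any Borel probability measures $\mu,\nu$ on $\mathcal Q$.
- $p\in(0,1)$ is the prior probability of membership.
- $K$ is any probability density on $\mathbb R^d$, $h=h_N>0$ is a deterministic bandwidth, and $K_h(x)=h^{-d}K(x/h)$.
- $\mathbb I(\cdot)$ is the indicator function, and $\operatorname{sgn}(0)=1$.

### 2.2 The optimal membership advantage

Let $m=1$ with probability $p$ and $m=-1$ otherwise. Draw $V$ from $\mu$ if $m=1$ and from $\nu$ if $m=-1$. An adversary is a measurable map $\mathcal A:\mathcal Q\to\{-1,1\}$.

**Definition 1** (Xu et al., 2022). The optimal membership advantage is
$$
\mathrm{Adv}=\sup_{\mathcal A}\big(2\,\mathbb P(\mathcal A(V)=m)-1\big)=\sup_{\mathcal A}\mathbb E[m\mathcal A(V)].
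$$

### 2.3 The sampling experiment

**Experiment 1.** Let $N_1=pN$ and $N_2=(1-p)N$ be integers. Draw $V_1,\dots,V_N$ independently as follows:

1. For $i\le N_1$, draw $V_i\sim\mu$ and set $m_i=1$.
2. For $i>N_1$, draw $V_i\sim\nu$ and set $m_i=-1$.

For every bounded measurable $f$, the choice of $N_1$ and $N_2$ gives
$$
\frac1N\sum_{i=1}^N\mathbb E f(V_i,m_i)=\mathbb E f(V,m).\tag{1}
$$
Since $p/N_1=(1-p)/N_2=1/N$, the two estimators of Xu et al. (2022) are
$$
W_N=\sum_{j\in\mathcal Q}\Big|\frac1N\sum_{i=1}^N m_i\,\mathbb I(V_i=j)\Big|,
\qquad
U_N=\int_{\mathbb R^d}\Big|\frac1N\sum_{i=1}^N m_iK_h(x-V_i)\Big|\,dx .
$$
The sum over $j$ has at most $N$ nonzero terms, so $W_N$ is also defined when $\mathcal Q=\mathbb R^d$.

### 2.4 Limitations of the existing proof

The existing proof assumes that $\mu$ and $\nu$ have densities and bounds $|U_N-\mathrm{Adv}|$ by the $L_1$ errors of their kernel estimates. This has three costs.

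First, both density estimates must be shown to converge. Textbook proofs of this fact (see Devroye and Lugosi, 2001) reduce to a well-behaved kernel, show that the smoothed density approaches the true one, bound the pointwise variance, and pass from pointwise bounds to the integral.

Second, $\mu$ has no density when $S$ is fixed and finite, so the argument does not apply to the setting of the statement.

Third, the density estimation theorem requires $Nh^d\to\infty$, whereas the statement assumes only $h\to0$.

The theorem for $U_N$ therefore has two readings: a fixed training set with $h\to0$, or a pair of densities with $h\to0$ and $Nh^d\to\infty$. We prove both.

## 3 Estimation of the Optimal Membership Advantage

We begin with the counting estimator and then deduce the result for the kernel estimator.

### 3.1 Discrete queries

It is convenient to allow query values to be rounded before they are counted. For a measurable map $\pi:\mathcal Q\to\mathcal Q$, define
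$$
s_j=\frac1N\sum_{i=1}^N m_i\,\mathbb I(\pi(V_i)=j),\qquad W_N^\pi=\sum_j|s_j|.
$$
The identity map gives $W_N^\pi=W_N$. The following lemma limits how far counting can overestimate the advantage.

**Lemma 1.** *For every such $\pi$ and every finite set $F\subseteq\mathcal Q$,*
$$
\mathbb E W_N^\pi\le \mathrm{Adv}+\sqrt{|F|/N}+2\,\mathbb P\big(m=1,\ \pi(V)\notin F\big).
$$

*Proof.* See Appendix A.1. ∎

This yields Theorem 5 of Xu et al. (2022), together with an explicit bound on the bias.

**Theorem 1.** *Let $\mathcal Q$ be finite, and let $k$ be the size of the support of $\mu$. Then:*

1. *$0\le\mathbb EW_N-\mathrm{Adv}\le\sqrt{k/N}$, and $W_N\to\mathrm{Adv}$ in probability.*
2. *For every $N$ and every $\delta\in(0,1)$,*
$$
\mathbb P\Big(|W_N-\mathbb EW_N|\ge\sqrt{\tfrac2N\log\tfrac2\delta}\Big)\le\delta .
$$

*Proof.* See Appendix A.2. ∎

### 3.2 Continuous queries

Now let $\mathcal Q=\mathbb R^d$. The cost of moving a bump by at most $\varepsilon$ bandwidths is
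$$
\omega(\varepsilon)=\sup_{\|t\|_\infty\le\varepsilon}\int|K(u-t)-K(u)|\,du .
$$
We have $\omega(0)=0$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ (Appendix B). The next lemma is the comparison between the two auditors.

**Lemma 2.** *If $\|\pi(v)-v\|_\infty\le\varepsilon h$ for all $v$, then $U_N\le W_N^\pi+\omega(\varepsilon)$. In particular, $U_N\le W_N$.*

*Proof.* See Appendix A.3. ∎

We can now state Theorem 6 of Xu et al. (2022) in a form that contains both readings.

**Theorem 2.** *Let $\mathcal Q=\mathbb R^d$ and $h\to0$. Assume that at least one of the following holds:*

- *(a) $\mu$ has finite support, as it does for a fixed training set $S$;*
- *(b) $Nh^d\to\infty$.*

*Then:*

1. *$U_N\to\mathrm{Adv}$ in probability.*
2. *For every $N$ and every $\delta\in(0,1)$,*
$$
\mathbb P\Big(|U_N-\mathbb EU_N|\ge\sqrt{\tfrac2N\log\tfrac2\delta}\Big)\le\delta .
$$

*Proof.* See Appendix A.4. ∎

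**Remark 1.** For laws with densities, condition (b) cannot be dropped. Take $p=1/2$, and let $\mu$, $\nu$ and $K$ all be uniform on $[0,1]^d$, so that $\mathrm{Adv}=0$. A point $x\in[h,1]^d$ is covered by exactly one bump with probability $Nh^d(1-h^d)^{N-1}$. On this event the integrand of $U_N$ at $x$ equals $1/(Nh^d)$. Hence
$$
\mathbb EU_N\ge(1-h)^d(1-h^d)^{N-1}.
$$
If $Nh^d\le c$ along a subsequence, the right side has lower limit at least $e^{-c}$ along it. Since $0\le U_N\le1$, the estimator does not tend to $0$ in probability.

## 4 Conclusion and Remarks

The guarantees of MACE for the optimal membership advantage under the accuracy-based metric follow from a comparison with counts. We have not revisited its results on individual risk or generalized metrics. For the auditors of the introduction, the proof gives two further guarantees:

- Both estimators converge almost surely under the hypotheses of Theorems 1 and 2. Their means converge, and the tail bound of Lemma 3 (Appendix B) is summable in $N$.
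- For a discrete query, Theorem 1 gives a confidence interval for the advantage itself. With $t=\sqrt{(2/N)\log(2/\delta)}$, we have $W_N-\sqrt{k/N}-t\le\mathrm{Adv}\le W_N+t$ with probability at least $1-\delta$. The upper margin does not depend on the number of query values.

## A Detailed Proofs

Lemma 3 in Appendix B gives part 2 of both theorems. It also shows that each estimator minus its mean tends to zero in probability. It therefore remains to control the means.

### A.1 Proof of Lemma 1

By independence and (1), $\operatorname{Var}(s_j)\le\mathbb P(\pi(V)=j)/N$. Hence
$$
\mathbb E|s_j|\le|\mathbb Es_j|+\sqrt{\mathbb P(\pi(V)=j)/N}.
$$
Also, $\sum_{j\notin F}|s_j|$ is at most the fraction of indices $i$ with $\pi(V_i)\notin F$. Summing, and applying Cauchy–Schwarz on $F$, we get
$$
\mathbb EW_N^\pi\le\sum_{j\in F}|\mathbb Es_j|+\mathbb P(\pi(V)\notin F)+\sqrt{|F|/N}.
$$
Define $\mathcal A(v)=\operatorname{sgn}(\mathbb Es_j)$ if $\pi(v)=j\in F$, and $\mathcal A(v)=-1$ if $\pi(v)\notin F$. By (1), $\mathbb Es_j=\mathbb E[m\,\mathbb I(\pi(V)=j)]$. Since $-m=1-2\,\mathbb I(m=1)$,
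$$
\mathrm{Adv}\ge\mathbb E[m\mathcal A(V)]=\sum_{j\in F}|\mathbb Es_j|+\mathbb P(\pi(V)\notin F)-2\,\mathbb P(m=1,\ \pi(V)\notin F).
$$
The last two displays give the lemma. ∎

### A.2 Proof of Theorem 1

Let $\pi$ be the identity. For every adversary $\mathcal A$,
$$
W_N\ge\sum_j\mathcal A(j)s_j=\frac1N\sum_{i=1}^Nm_i\mathcal A(V_i).
$$
Taking expectations and using (1) gives $\mathbb EW_N\ge\mathrm{Adv}$. Lemma 1, with $F$ the support of $\mu$, gives $\mathbb EW_N\le\mathrm{Adv}+\sqrt{k/N}$. ∎

### A.3 Proof of Lemma 2

By the substitution $u=(x-V_i)/h$, the bumps $K_h(\cdot-V_i)$ and $K_h(\cdot-\pi(V_i))$ are within $\omega(\varepsilon)$ of each other in $L_1$. Replace each bump by its rounded version and collect those with the same center. The triangle inequality gives
$$
U_N\le\omega(\varepsilon)+\int\Big|\sum_js_jK_h(x-j)\Big|\,dx\le\omega(\varepsilon)+\sum_j|s_j|.
$$
For the last assertion, take $\pi$ to be the identity and $\varepsilon=0$. ∎

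### A.4 Proof of Theorem 2

*Lower bound.* Let $\varphi:\mathbb R^d\to[-1,1]$ be continuous, and let $\xi$ have density $K$ and be independent of $(V,m)$. By (1) and bounded convergence as $h\to0$,
$$
\mathbb EU_N\ge\mathbb E\int\varphi(x)\,\frac1N\sum_{i=1}^Nm_iK_h(x-V_i)\,dx=\mathbb E[m\,\varphi(V+h\xi)]\longrightarrow\mathbb E[m\,\varphi(V)].
$$
Given any adversary $\mathcal A$, Fact 1 (Appendix B), applied to the law of $V$, provides a continuous $\varphi$ with $\mathbb E|\varphi(V)-\mathcal A(V)|$ arbitrarily small. Clipping $\varphi$ to $[-1,1]$ does not increase this error. Hence $\liminf\mathbb EU_N\ge\mathrm{Adv}$.

*Upper bound under (a).* Let $\pi$ be the identity and $F$ the support of $\mu$. Lemmas 2 and 1 give
$$
\mathbb EU_N\le\mathbb EW_N\le\mathrm{Adv}+\sqrt{|F|/N}\longrightarrow\mathrm{Adv}.
$$

*Upper bound under (b).* Fix $\varepsilon,R>0$. Let $\pi$ round each coordinate down to a multiple of $\varepsilon h$, and let $F=\pi([-R,R]^d)$. Then
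$$
\frac{|F|}N\le\frac1N\Big(\frac{2R}{\varepsilon h}+2\Big)^d=\frac{(2R/\varepsilon+2h)^d}{Nh^d}\longrightarrow0 .
$$
The same two lemmas give
$$
\limsup\mathbb EU_N\le\mathrm{Adv}+\omega(\varepsilon)+2\,\mathbb P(\|V\|_\infty>R).
$$
Now let $\varepsilon\to0$ and $R\to\infty$.

In both cases, $\mathbb EU_N\to\mathrm{Adv}$. ∎

## B Auxiliary results

**Fact 1** (Rudin, 1987, Theorems 2.18 and 3.14). *If $\lambda$ is a Borel measure on $\mathbb R^d$ that is finite on compact sets, then the continuous compactly supported functions are dense in $L_1(\lambda)$.*

In particular, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. For a continuous compactly supported function $L$ in place of $K$, this follows from uniform continuity. Replacing $K$ by $L$ changes $\omega$ by at most $2\|K-L\|_1$, which can be made arbitrarily small.

**Lemma 3** (a special case of McDiarmid, 1989). *Let $T$ be $W_N$ or $U_N$. For every $t>0$,*
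$$
\mathbb P(|T-\mathbb ET|\ge t)\le2e^{-Nt^2/2}.
$$
*The right side equals $\delta$ when $t=\sqrt{(2/N)\log(2/\delta)}$.*

*Proof.* In both cases $T$ is the $L_1$ norm of a sum of $N$ functions of norm $1/N$, of which the $i$th depends only on $V_i$. Changing one $V_i$ therefore changes $T$ by at most $2/N$. Write $T-\mathbb ET=\sum_iD_i$, where
$$
D_i=\mathbb E[T\mid V_1,\dots,V_i]-\mathbb E[T\mid V_1,\dots,V_{i-1}].
$$
Given $V_1,\dots,V_{i-1}$, the variable $D_i$ has mean zero and, by independence, lies in an interval of length $2/N$.

Let $\psi(\theta)=\log\mathbb E[e^{\theta D_i}\mid V_1,\dots,V_{i-1}]$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\theta)$ is the variance of an exponentially tilted law on the same interval, so it is at most $1/N^2$. Thus $\psi(\theta)\le\theta^2/(2N^2)$ for all real $\theta$. Conditioning successively gives
$$
\mathbb Ee^{\theta(T-\mathbb ET)}\le e^{\theta^2/(2N)}.
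$$
Markov's inequality with $\theta=\pm Nt$ bounds each tail by $e^{-Nt^2/2}$. ∎
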